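# Noise Does Not Make Second-Order Stationary Points Easy: Smoothed PLS-Completeness with Perturbed Objective and Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A small random perturbation of a linearly constrained problem enforces strict complementarity, which makes second-order stationary points (SOSPs) easy to recognize. This paper shows that it does not make them easy to find. We study quadratic programs with normalized objective over polytopes lying between two cubes of comparable size. Every entry of the Hessian and of the linear term receives additive Gaussian noise of inverse-polynomial size, and every constraint coefficient receives relative noise of that size. We prove that computing a point within constant distance of an SOSP, or of a local minimizer, of the perturbed program is PLS-complete under randomized reductions. The lower bound holds for any noise distribution of this magnitude. Perturbation thus moves local minimization from NP-hard to PLS-complete, and no smoothed polynomial algorithm exists unless all of PLS can be solved in randomized polynomial time.

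## 1 Introduction

We study the problem

$$\operatorname*{minimize}_{x}\ f(x)=\tfrac12x^TQx+c^Tx,\qquad x\in\mathcal X=\{x\mid Ax\le b\},\tag{1}$$

where $Q\in\mathbb R^{d\times d}$ is symmetric, $A\in\mathbb R^{m\times d}$, and $\mathcal X$ is bounded.

Lu, Razaviyayn, Yang, Huang and Hong [1] compared two second-order conditions for linearly constrained problems. The first, SOSP1, tests curvature on the null space of the active constraints. The second, SOSP2, tests it on all feasible directions orthogonal to the gradient, and is hard to check. They showed that the two agree almost surely when the linear term and the right-hand side are random. Their algorithm SNAP finds an $(\epsilon,\sqrt\epsilon)$-SOSP1 in polynomially many iterations. They concluded that slight perturbation removes the intractability of SOSP2.

One step in this reasoning is missing. The equivalence concerns exact solutions, whereas the algorithm returns a point with small residuals. *Can any efficient algorithm get close to an exact SOSP of the perturbed problem?* We answer this negatively, even when much more of the data is perturbed than in [1].

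**Related work.** Checking second-order or local optimality is hard [2, 3], and Ahmadi and Zhang [4] proved that approaching a local minimizer of (1) is NP-hard. Computing a KKT point of (1) is CLS-complete [5], already with two negative eigenvalues [6]. The closest result is due to Kontogiannis, Panageas and Pollatos [7]. They proved that finding an SOSP1, with accuracy given in binary, is PLS-complete, and hard already for quadratics. These are worst-case results. They do not address noise that is inverse-polynomial relative to the data.

Such noise often helps. It makes the simplex method polynomial [8] and local search for Max-Cut quasi-polynomial [9], and it improves the rates of several continuous methods [10]. Smoothed hardness is known for Nash equilibria [11], where it follows from hardness at inverse-polynomial accuracy. That route is closed here, because SOSP1 is easy at that accuracy.

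Several ingredients of our proof have precedents. Circuits were encoded in local search by Krentel [12], and locking mechanisms with large relative gains appear in Skopalik and Vöcking [13]. Curvature is used in [7] to exclude unwanted stationary points. Our chains are folded formulations in the style of [14, 15], and related formulations give smoothed lower bounds for the simplex method [16]. One volume estimate follows the Alexandrov–Bakelman–Pucci argument.

**Contributions of this work.**

1) We prove that approaching an SOSP1, an SOSP2 or a local minimizer of a normalized program stays PLS-hard when all of $Q,c,A,b$ are perturbed. A matching upper bound follows from standard arguments.

2) The hardness is insensitive to the noise model. The objective may be changed by any $C^2$-small function, and the constraints by any small relative errors, provided that these are independent of the coins of the reduction.

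3) The main tool is a randomized polyhedral gadget with bounded curvature. It acts as an almost exact quadratic spring at scales exponentially smaller than the noise, even though the noise couples all variables.

**Notation.** $\|\cdot\|$ is the Euclidean or spectral norm, and $r_+=\max(r,0)$. The symbol $O(\cdot)$ hides absolute constants. We write poly for a polynomial in the length $|I|$ of the instance being reduced.

## 2 Preliminaries

**Definition 1 (exact SOSPs [1]).** A KKT point $x$ of a $C^2$ function $f$ on $\mathcal X$ is an *SOSP1* if $y^T\nabla^2f(x)y\ge0$ for every $y$ in the null space of the active constraints. It is an *SOSP2* if this holds for every $y\in\mathcal X-x$ with $\nabla f(x)^Ty=0$.

Every local minimizer is an SOSP2, and every SOSP2 is an SOSP1. A lower bound for SOSP1 therefore covers all three notions.

The size of noise is meaningful only after the scales of the objective and the feasible set are fixed.

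**Definition 2.** Program (1) is *normalized* if its data are rational, $\|Q\|\le1$, $\|c\|_\infty\le1$, the inequalities $-1\le x_i\le1$ are among its constraints, and $[\frac12,1]^d\subseteq\mathcal X$.

**Definition 3.** A *$\sigma$-perturbation* consists of

- a $C^2$ function $g$ on $[-2,2]^d$ with $\|\nabla g\|_\infty\le\sigma$ and $\|\nabla^2g\|\le\sigma$, and
- a factor in $[1-\sigma,1+\sigma]$ for each entry of $A$ and $b$.

The perturbed problem has objective $f+g$, and each entry of $A$ and $b$ is multiplied by its factor.

In the *Gaussian model* with deviation $s$, independent $N(0,s^2)$ variables are added to all $c_i$ and all $Q_{ij}=Q_{ji}$. Each entry of $A$ and $b$ is multiplied by an independent $N(1,s^2)$ variable, which is the relative noise proposed in [8]. Noise is generated to polynomially many bits.

We reduce from the canonical complete problem of the class PLS [17].

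**Definition 4 (LocalOpt).** Given circuits $S:\{0,1\}^\nu\to\{0,1\}^\nu$ and $V:\{0,1\}^\nu\to\{0,\dots,2^L-1\}$, find $u$ with $V(S(u))\le V(u)$.

## 3 Smoothed Complexity of SOSP1 and SOSP2

We first record what perturbation does achieve. Part (i) is an exact version of the membership result in [7]. Part (ii) is a finite form of the genericity results in [1, 18]. Proofs are in the appendices.

**Proposition 1.** Let $\mathcal X$ be a nonempty polytope.

(i) For rational data, finding an exact SOSP1 of (1) reduces to a problem in PLS.

(ii) Given $Q,A,b$, there are at most $4^m$ hyperplanes such that, for $c$ outside them, every SOSP1 is a strict local minimizer.

Suppose the noise on $c$ has independent coordinates whose atoms have mass at most $8^{-m}$. Then, with probability at least $1-2^{-m}$, one call to a PLS oracle returns an exact local minimizer. Our main result is the converse.

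**Theorem 1.** Fix $a>0$. A randomized polynomial-time algorithm maps each instance $I$ of LocalOpt to a normalized program with the following properties.

- The numbers $d\ge|I|$ and $m\le5d$, and a list of $\nu$ output coordinates, depend only on $I$. The matrix $Q$ is diagonal, each row of $A$ has at most five nonzero entries, and $b$ has no zero entry.
- For every fixed $d^{-a}$-perturbation, the following holds with probability at least $1-2^{-|I|}$. Whenever $x$ is within $\ell_\infty$-distance $1/20$ of an SOSP1 of the perturbed problem, the bits $\mathbf 1[|x_i|<1/8]$ of its output coordinates form a solution of $I$.

**Corollary 1.** Consider normalized programs in the Gaussian model with $s=d^{-2}$. Suppose a polynomial-time algorithm returns, for every such program and with inverse-polynomial probability, a point within distance $1/20$ of an SOSP1, an SOSP2 or a local minimizer of the perturbed program. Then every problem in PLS can be solved in expected polynomial time. The same holds if only $c$, or only $(c,b)$, is perturbed.

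Proposition 1 and Corollary 1 give the completeness claimed in the abstract.

*Remark 1.* The order of quantifiers in Theorem 1 matters. For any normalized program, a SNAP-like method can *choose* a small perturbation together with an exact SOSP1 of the perturbed problem (Appendix A.2). So one cannot hope for hard normalized instances that tolerate all small perturbations at once. The proof must use the independence of the noise.

*Remark 2.* Our instances satisfy the smoothness assumption of [1] with constants of order one, and Theorem 1 does not contradict the rates stated there. It shows that, unless PLS is easy, the points returned in polynomial time can be far from every exact SOSP, even when strict complementarity holds almost surely.

## 4 The Reduction

### 4.1 Description of the Program

The construction has three steps.

**(1) A discrete problem with large relative gains.** Let $\Phi(z)=\sum_T\Phi_T\prod_{i\in T}z_i$ be a multilinear polynomial on $\{\pm1\}^n$, and let $\Omega_i\ge\sum_{T\ni i}|\Phi_T|$. Call $z$ *$\delta$-stable* if $z_i\,\partial_i\Phi(z)\le\delta\Omega_i$ for all $i$. Equivalently, flipping $z_i$ lowers $\Phi$ by at most $2\delta\Omega_i$.

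**Lemma 1.** From $I$ one can compute in polynomial time such a $\Phi$ of degree at most four, with $\delta=1/\mathrm{poly}$ and $\Omega_i=\Lambda\,16^{\ell(i)}$, where $0\le\ell(i)\le L$. There are $\nu$ output variables, all with $\ell(i)=L$. In every $\delta$-stable $z$, their bits $\mathbf 1[z_i=1]$ solve $I$.

**(2) A problem in which only curvature matters.** Noise destroys first-order information at small scales. We therefore encode stability in a comparison of second derivatives.

**Lemma 2.** From $I$ one can compute in polynomial time a number $\gamma=1/\mathrm{poly}$, scales $\beta_i=4^{-p_i}$ with integers $1\le p_i\le\mathrm{poly}$, and a function

$$G(Y)=e^TY+\tfrac12\sum_{j=1}^J\omega_j\,(r_j(Y))_+^2,\qquad r_j(Y)=a_j^TY-\tau_j,$$

with the following properties, where $U_j=\min\{\beta_i\mid a_{ji}\ne0\}$.

(i) Each $a_j$ has between one and four nonzero entries, $\|a_j\|_1\le\frac1{20}$, $0<|\tau_j|\le\frac1{10}$ and $\omega_j\ge\gamma U_j$. For each $i$,
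$$|e_i|+\sum_{j:\,a_{ji}\ne0}\omega_j\le\beta_i/\gamma.$$
Output variables have $p_i=1$.

(ii) If $Y\in[-2,2]^n$ and $Y_i\neq0$, then
$$\operatorname{sign}(Y_i)\,\partial_iG(Y)\ge\beta_i\big(2\min(|Y_i|,1)-1+\gamma\big).$$

(iii) Suppose $Y\in[-1,1]^n$ and
$$\sum_{j:\,r_j(Y)\ge-\gamma}\omega_ja_{ji}^2\ge(1-\gamma)\beta_i\quad\text{for all }i.\tag{2}$$
Then each $|Y_i|$ is within $1/10$ of $0$ or $1$, and the bits $\mathbf 1[|Y_i|<1/2]$ of the output variables solve $I$.

**(3) The quadratic program.** We simulate $G(Y)-\frac12\sum_i\beta_iY_i^2$, whose coefficients can be exponentially smaller than the noise.

A *chain* of depth $p$ has variables $v_0,\dots,v_p$, and $v_0$ is its *root*. At each level $k=1,\dots,p$ it has two constraints, called *folds*:

$$v_k\ge2v_{k-1}-1,\qquad v_k\ge-2v_{k-1}-1.$$

Its cost is $\sum_{k=1}^p4^{-k}w_kv_k$, where $w_k=1+k\theta$. To see its purpose, note that if one fold is active at each level, then

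$$\tfrac12v_0^2=\sum_{k=1}^p4^{-k}v_k+\tfrac12\,4^{-p}v_p^2+\text{const}.$$

So a chain converts unit curvature at its root into curvature $4^{-p}$ at its end. The program has the following parts.

- **Main chains.** For each $i$ there is a chain of depth $p_i$ whose last variable is $Y_i$. It has the additional cost $-\frac12v_0^2+e_iY_i$.
- **Hinges.** For each $j$ there is a variable $t_j$ with the constraint $t_j\ge r_j(Y)$.
- **Copies.** For each $j$, choose the integer $q_j$ with $\omega_j4^{q_j}/\kappa\in[N,4N)$, and let $N_j$ be the integer part of this number. Group $j$ consists of $N_j$ chains of depth $q=q_j$, called copies. Each copy draws an independent uniform sign $\varsigma\in\{\pm1\}$ and offset $o\in[-\frac12,\frac12]$. It has the additional cost and the *floor* constraint
$$\tfrac\kappa2v_0^2-o\,v_0+4^{-q}w_qv_q,\qquad v_q\ge-\tfrac12+\varsigma\,t_j.$$

The coordinates of $x$ are the numbers $4^{-k}v_k$ and $U_jt_j$. We add the constraints $-1\le x_i\le1$ and the cost $\sigma\|x\|^2$. Offsets are rounded to accuracy $\varepsilon^2\min_j\omega_j/d$.

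Let $\bar p$ be the largest depth and $c_0$ a sufficiently small absolute constant. The parameters are

$$\varepsilon=c_0\gamma^2,\qquad\kappa=\frac{\varepsilon^2}{50},\qquad\theta=\frac{\gamma}{4\bar p},\qquad\sigma=\varepsilon^3\kappa\theta,\tag{3}$$

and $N$ is a sufficiently large polynomial. Note that $\bar p\le\mathrm{poly}+O(\log N)$ and $1\le w_k\le1+\gamma/4$. The objective is normalized at the end of the proof.

### 4.2 Theoretical Guarantees

Fix a $\sigma$-perturbation, and let $F$ be the perturbed objective. It is the sum of the costs of the main chains and copies and of $\tilde g=g+\sigma\|x\|^2$, where

$$\|\nabla\tilde g\|_\infty=O(\sigma),\qquad\sigma I\preceq\nabla^2\tilde g\preceq3\sigma I.\tag{4}$$

We scale each perturbed fold, floor and hinge so that the variable on its left has coefficient one. Each coefficient on its right has then changed by a factor $1+O(\sigma)$. Given KKT multipliers, $4^{-k}\mu_k$ denotes the sum of the multipliers of the two folds at level $k$ of a chain.

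If both folds at one level were active, they would freeze the chain and create spurious SOSPs. The slow growth of $w_k$ prevents this.

**Lemma 3 (chains do not jam).** Consider a KKT point of a problem containing a perturbed chain. Assume that $v_0,\dots,v_{p-1}$ occur only in its folds and box constraints, and that the objective has derivative $4^{-k}(w_k+O(\sigma))$ in $v_k$ for $1\le k<p$. Put $\eta=\theta/10$, and suppose that

(a) $\mu_p\ge2w_p\min(v_p,1)-O(\sigma)$ and $v_p>-1+\eta$;

(b) if $|v_0|\ge1-\eta$, then $\operatorname{sign}(v_0)$ times the derivative of the objective in $v_0$ is at least $-1-\theta/4$.

Then $|v_k|<1-\eta$ for all $k$. In particular, no box constraint of the chain is active, and at most one fold is active at each level. Conditions (a) and (b) hold for every copy in group $j$ when $|t_j|\le1/4$.

The *skeleton* $\xi$ consists of the coordinates of the main chains and hinges. Let $\Xi$ be the set of skeletons with coordinates in $[-2,2]$ and all $|t_j|\le1/4$. For $\xi\in\Xi$, let $W(\xi)$ be the minimum of $F$ over all copies, subject to their folds, floors and box constraints. Let $\xi^{(j)}$ be $\xi$ with $t_j$ replaced by zero.

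**Lemma 4 (each group is a spring).** With probability at least $1-2^{-|I|}$, for all $\xi\in\Xi$ and all $j$,

$$W(\xi)-W(\xi^{(j)})=\tfrac12\omega_jt_j^2+O(\varepsilon^2\omega_j).\tag{5}$$

This is the central estimate. The random signs place the rest point of the spring near zero, and the random offsets give it the correct stiffness. A union bound over $\Xi$ is possible because the skeleton contains all the negative curvature and its dimension does not depend on $N$.

**Lemma 5.** Suppose (5) holds. At every KKT point of the perturbed problem, all chains satisfy the conclusion of Lemma 3, and $t_j=(r_j(Y))_++O(\varepsilon)$ for all $j$.

By Lemma 5, each $Y_i$ can move without releasing an active constraint. The second-order condition in that direction gives (2), which yields Theorem 1.

## 5 Connection with Existing Work and Future Work

Table 1 places the result among the known ones for problem (1).

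| Goal | Input | Complexity |
|---|---|---|
| $(\epsilon,\sqrt\epsilon)$-SOSP1 [1] | worst case | polynomial in $1/\epsilon$ |
| Exact KKT point [5] | worst case | CLS-complete |
| SOSP1, accuracy in binary [7] | worst case | PLS-complete |
| Near a local minimizer [4] | worst case | NP-hard |
| **Near an SOSP1, SOSP2 or local minimizer (this work)** | normalized, all data perturbed | **PLS-complete** |

*Table 1: Complexity of local solution concepts for quadratic programs.*

Three limits of Theorem 1 should be stated. First, the noise on $A$ and $b$ is relative. Our constraints contain exponentially small coefficients, and the proof does not survive additive noise on them. Second, the theorem concerns distance to exact solutions, not small residuals. Third, it uses second-order conditions in an essential way and gives no lower bound for KKT points.

## A Proofs Related to Stationary Points

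### A.1 Proof of Proposition 1

(i) Call $B\subseteq[m]$ a *basis* if $\{A_Bx=b_B\}$ is nonempty, $Q$ is positive definite on $\ker A_B$, and the minimizer $x_B$ of $f$ on this affine space lies in $\mathcal X$.

From any rational $x\in\mathcal X$ we can reach a basis without increasing $f$. Let $B$ be the active set. If $Q$ is not positive definite on $\ker A_B$, compute from $B$ a nonzero $y\in\ker A_B$ with $y^TQy\le0$. Orient it so that $\nabla f(x)^Ty\le0$, and follow it until a new constraint is active. Otherwise move toward $x_B$ until it is reached or a new constraint is active. Each new constraint raises the rank of $A_B$, so there are at most $d+1$ moves. Each move applies a projective map with coefficients of polynomial length, so bit lengths stay polynomial.

If $x_B$ is not a KKT point, linear programming and a line search give a strictly better point, and hence a strictly better basis. If $x_B$ is a KKT point, it is an SOSP1, because its active set contains $B$. The values $f(x_B)$ are rationals of polynomial length, so they can be scaled and rounded to integers in the same order. This defines a PLS problem on bases.

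(ii) For $B'\subseteq B\subseteq[m]$, consider the affine space
$$-Q\{x\mid A_Bx=b_B\}-\operatorname{rowspan}A_{B'}.$$
Whenever it is proper, choose a hyperplane containing it. Let $c$ avoid these hyperplanes. Let $x$ be an SOSP1 with active set $B$ and a multiplier vector with support $B'$. The corresponding space contains $c$, so
$$Q\ker A_B+\operatorname{rowspan}A_{B'}=\mathbb R^d.$$
Counting dimensions gives $\ker A_{B'}=\ker A_B$. Projecting onto this kernel shows that the form $Q$ is nonsingular on it, and hence positive definite. The kernel contains the critical cone, so $x$ satisfies the second-order sufficient condition. ∎

### A.2 Proof of Remark 1

Let $\sigma$ be the allowed size and put $h=\sigma/9$. Take projected gradient steps with step size one. A step of length at least $h$ lowers $f$ by $h^2/2$. After a shorter step, $-\nabla f$ is within $2h$ of the normal cone.

Then, while $Q$ has an eigenvalue below $-h$ on the active null space, follow the eigenvector downhill to the boundary of the current face. A move longer than $h/d$ lowers $f$ by $h^3/(2d^2)$, and after such a move we return to gradient steps. Since $f$ has range $O(d)$, we eventually see only short moves.

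There are at most $d$ of these, and they only enlarge the normal cone. We end at a point $\bar x$ whose normal cone contains $r-\nabla f(\bar x)$ for some $\|r\|\le3h$. The function $g(x)=-r^Tx+h\|x-\bar x\|^2$ is a $\sigma$-perturbation that makes $\bar x$ an exact SOSP1. The number of projections and eigenvector computations is polynomial in $d/\sigma$. ∎

## B Proofs Related to the Construction

### B.1 Proof of Lemma 1

Redefine $V(u)=2^L$ and $S(u)=u$ at every solution $u$. Then $V(S(u))\ge\min(V(u)+1,2^L)$ for all $u$, and we seek $u$ with $V(u)=2^L$.

**Registers.** There are registers $R_1,\dots,R_L$ and $R'_0,\dots,R'_L$. The index of a register is its *level*. Each register has a *lock* bit, and $\lambda_\ell\in\{0,1\}$ is the lock of $R_\ell$. Put $T_\ell=\sum_{i>\ell}\lambda_i2^{i-1}$. The *target* of $R_\ell$ is $T_\ell+2^{\ell-1}$, and that of $R'_\ell$ is $T_\ell+2^\ell$.

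Each register has a circuit of fan-in two, padded to $P=\mathrm{poly}$ nodes in topological order. Its inputs are the locks $\lambda_i$ of higher levels and some *advice* strings. It computes a candidate $u$ at $\nu$ designated nodes. Its last node tests whether $V(u)$ reaches the target.

Each node has a *cell* of two bits, which claim the values $0$ and $1$ respectively. A cell is *filled* if some claim is on. The *display* of a register is the string whose $k$th bit is one exactly when the lock is on and the $k$th designated cell claims $1$.

For $\ell\ge1$, the advice of $R_\ell$ and $R'_\ell$ is the display of $R'_{\ell-1}$, and the candidate equals the advice. The advice of $R'_0$ consists of the displays of all $R_\ell$. Its candidate is $S(u^*)$, where $u^*$ is the advice from the lowest locked $R_\ell$, or $0^\nu$ if there is none.

**Penalties.** Let $D=1000\nu P$. A register of level $\ell$ pays $16^\ell$ times the following.

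1. It pays $3D$ for each cell with two claims, each triple of claims violating a gate, each claim misreporting a lock input, and a claim of $0$ at the last node.
2. It pays $D$ if its lock is off. If its lock is on, it pays $2D$ for each empty cell.
3. It pays $3P$ for each advice cell with a claim that differs from the display bit it reads.
4. For $1\le k\le P$, it pays $P+1-k$ if exactly one of cells $k-1$ and $k$ is filled. Cell $0$ counts as filled.

Let $\Phi$ be the total, with "on" encoded by $+1$. Each penalty involves at most four bits, and the penalties involving a bit of level $\ell$ have total weight $O(\nu P^2)16^\ell$. So $\Lambda=O(\nu P^2)$ is admissible. With $\delta=1/(3\Lambda)$, no flip at level $\ell$ of a $\delta$-stable assignment gains $16^\ell$ or more.

Fix a $\delta$-stable assignment and a register of level $\ell$, and measure gains in units of $16^\ell$. Other registers depend on it in only two ways. Changing one display bit costs its readers at most $2\cdot16\cdot3P=96P$. Changing its lock costs at most $2\cdot3D/15=0.4D$ in type 1 penalties at lower levels.

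*No type 1 penalty is paid.* Switching off an offending claim would gain at least $3D-2D-2P-96P\ge1$.

*The lock is on exactly when all cells are filled.* Otherwise flipping it would gain at least $D-96\nu P-0.4D\ge1$. Hence a locked register displays a string whose value reaches its target.

*If the circuit accepts the actual locks and displays, the register is locked.* Suppose it is unlocked, so that its cells affect no other register. It pays no type 3 penalty, since removing the offending claim would gain at least $3P-2P$. Its filled cells form a prefix, since emptying a filled cell that follows an empty one gains at least one. By induction along the circuit, the filled cells carry their true values. Some cell is empty, and switching on the true claim of the first empty cell gains one. This contradicts stability.

We now climb the levels. The string $u^*$ has value at least $T_0$, and $T_0+1\le2^L$. So the circuit of $R'_0$ accepts, and $R'_0$ is locked. If $R'_{\ell-1}$ is locked, its display has value at least
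$$T_{\ell-1}+2^{\ell-1}=T_\ell+(1+\lambda_\ell)2^{\ell-1}.$$
The circuit of $R_\ell$ then accepts, so $\lambda_\ell=1$. Hence the circuit of $R'_\ell$ accepts as well. By induction $R'_L$ is locked and displays a string of value $2^L$. The output variables are the bits by which its designated cells claim $1$. ∎

### B.2 Proof of Lemma 2

**Step 1: a trigonometric polynomial.** Put $\rho=\delta/80$ and $K=\lceil10/(\delta\rho^2)\rceil$. Let
$$E_0(y)=1+2\sum_{0<k<K}(1-k/K)\cos\pi ky$$
be the Fejér kernel, and let $E_1(y)=E_0(y+1)$. Recall that $0\le E_0(y)\le1/(Ky^2)$ for $0<|y|\le1$. Define

$$B(y)=\frac8{\pi^2}\sum_{\substack{0<k<K\\k\text{ odd}}}\Big(1-\frac kK\Big)\frac{\cos\pi ky}{k^2},\qquad C(y)=-\frac4{\pi^2}\sum_{\substack{0<k<K\\k\text{ even}}}\Big(1-\frac kK\Big)\frac{\cos\pi ky}{k^2}.$$

Then $B''=2(E_1-E_0)$ and $C''=E_0+E_1-2$. Comparison with the Fourier series of $1-2|y|$ gives $|B|\le1$ and $|B(y)-(1-2|y|)|\le\rho$ on $[-1,1]$. Set
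$$\Psi(Y)=\Phi\big(B(Y_1),\dots,B(Y_n)\big)+\delta\sum_i\Omega_iC(Y_i).$$

Suppose that $Y\in[-1,1]^n$ and

$$\partial_i^2\Psi(Y)\ge-\delta\Omega_i\quad\text{for all }i.\tag{6}$$

Write $h_i=\partial_i\Phi(B(Y_1),\dots,B(Y_n))/\Omega_i\in[-1,1]$. Since $\Phi$ is multilinear, (6) reads
$$E_0(Y_i)(\delta-2h_i)+E_1(Y_i)(\delta+2h_i)\ge\delta.$$
The first term is at most $0.3\delta$ if $|Y_i|\ge\rho$. The second is at most $0.3\delta$ if $|Y_i|\le1-\rho$. So either $|Y_i|<\rho$ and $h_i<\delta/2$, or $|Y_i|>1-\rho$ and $-h_i<\delta/2$.

Put $z_i=1$ in the first case and $z_i=-1$ in the second. Then $|B(Y_i)-z_i|\le3\rho$ for all $i$, and therefore
$$z_i\partial_i\Phi(z)\le(\delta/2+9\rho)\Omega_i\le\delta\Omega_i.$$
By Lemma 1, (6) implies the conclusion of (iii).

**Step 2: hinges.** Expanding products of cosines gives
$$\Psi(Y)=\text{const}+\sum_k\alpha_k\cos(\pi k^TY).$$
The sum is over polynomially many nonzero integer vectors $k$, each with at most four nonzero entries, all smaller than $K$ in absolute value. The coefficient $\alpha_k$ is invariant under sign changes of the entries of $k$. It satisfies $|\alpha_k|\le2\Omega(k)$, where $\Omega(k)=\min\{\Omega_i\mid k_i\ne0\}$.

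Write each term as $\psi_k(r)$ with $r=k^TY/(80K)$. For $Y\in[-2,2]^n$ we have $|r|\le1/10$. Given $\zeta=1/\mathrm{poly}$, take a grid of inverse-polynomial mesh in $[-\frac1{10},\frac1{10}]$ that avoids zero. Approximate $\psi_k''$ within $O(\zeta\Omega(k))$ by a rational step function that makes $O(1)$ jumps of size $\pm\zeta\Omega(k)$ at each grid point. Use the same step function for all sign changes of $k$.

For an upward jump at $\tau$, introduce the term $\frac12\zeta\Omega(k)(r-\tau)_+^2$. For a downward jump, introduce $\frac12\zeta\Omega(k)(\tau-r)_+^2$. The second derivative of the sum of these terms is the step function plus a constant $L_k$, with $|L_k|\le\mathrm{poly}\cdot\Omega(k)$. By sign symmetry, the matrix $\sum_kL_kkk^T/(80K)^2$ is diagonal. Call its entries $L'_i$.

Choose $M=\mathrm{poly}$ so that $\beta_i=M\Omega_i$ is at least $\Omega_i$, $2|L'_i|$ and $4\max|\partial_i^2\Psi|$. Multiplying all weights by a common factor, we may assume $\beta_i=\frac14\,16^{\ell(i)-L}$. For each $i$, add a hinge with $r_j=Y_i/20+1/10$ and weight $400(\beta_i+\delta\Omega_i/2-L'_i)$. This $r_j$ is nonnegative on $[-2,2]^n$. Finally choose $e$ so that $\nabla G(0)=0=\nabla\Psi(0)$.

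Take $\zeta$ small enough, and $\gamma$ below half the mesh. Then, on $[-2,2]^n$,

$$\sum_{j:\,r_j(Y)\ge-\gamma}\omega_ja_{ji}^2\le\beta_i+\tfrac12\delta\Omega_i+\partial_i^2\Psi(Y)+\tfrac1{100}\delta\Omega_i,\tag{7}$$

$$\big|\partial_iG(Y)-(\beta_i+\tfrac12\delta\Omega_i)Y_i-\partial_i\Psi(Y)\big|\le\tfrac1{100}\delta\Omega_i.\tag{8}$$

In (7), the tolerance $\gamma$ adds the hinges of at most one grid point for each $k$. Estimate (8) follows by integrating each approximation from $r=0$.

**Step 3: the three properties.** Property (i) holds for a sufficiently small $\gamma=1/\mathrm{poly}$. We also take $\gamma\le\delta/(4M)$. Then (2) and (7) imply (6), which proves (iii).

The derivative $\partial_i\Psi$ vanishes at $Y_i=\pm1$, so $|\partial_i\Psi|\le\frac14\beta_i\big|1-|Y_i|\big|$. With $y=|Y_i|$, estimate (8) gives
$$\frac{\operatorname{sign}(Y_i)\,\partial_iG}{\beta_i}\ge y-\frac{|1-y|}4+\frac\delta M\Big(\frac y2-\frac1{100}\Big)\ge2\min(y,1)-1+\frac\delta{4M}.$$
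This proves (ii). ∎

## C Proofs of the Lower Bound

### C.1 Proof of Lemma 3

The folds give $v_k\ge-1-O(\sigma)$, so lower box constraints are inactive for $k\ge1$. Let $4^{-k}n_k$ be the contribution of the folds at level $k+1$ to the derivative of the Lagrangian in $v_k$. For $1\le k<p$, stationarity gives

$$\mu_k\ge w_k+n_k-O(\sigma),\quad\text{with }\mu_k=w_k+n_k+O(\sigma)\text{ if }v_k<2.\tag{9}$$

There is an absolute constant $C_1$ such that, if $|v_k|>C_1\sigma$, only the fold matching the sign of $v_k$ can be active at level $k+1$. In that case

$$\operatorname{sign}(v_k)\,n_k=\big(\tfrac12+O(\sigma)\big)\mu_{k+1}.\tag{10}$$

We show by downward induction that, for a large absolute constant $C_2$,

$$\mu_k\ge2w_k\min(v_k,1)-C_2\sigma\qquad(1\le k\le p).\tag{11}$$

The case $k=p$ is (a). Let $k<p$ and $y=\min(v_k,1)$.

- If $y\le C_1\sigma$, then (11) follows from $\mu_k\ge0$.
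- If $C_1\sigma<y\le\frac12$, it follows from (9) and $n_k\ge0$.
- If $y>\frac12$, then $\min(v_{k+1},1)\ge2y-1-O(\sigma)$. By (9), (10) and the induction hypothesis,
$$\mu_k\ge w_k+w_{k+1}(2y-1)-\tfrac23C_2\sigma-O(\sigma)\ge2w_ky-C_2\sigma.$$

Now suppose $|v_k|\ge1-\eta$ for some $0\le k<p$. Then $v_{k+1}\ge1-2\eta-O(\sigma)$. With $w_0=1$, equations (10) and (11) give
$$\operatorname{sign}(v_k)\,n_k\ge w_{k+1}(1-2\eta)-O(\sigma)\ge w_k+\theta/2.$$
For $k=0$ this contradicts (b) and stationarity, because an active box constraint contributes with the same sign as $n_0$. For $k\ge1$ and $v_k<0$, it gives $\mu_k<0$ in (9). Together with (a), we obtain $|v_0|<1-\eta$ and $v_k>-1+\eta$ for all $k$.

Suppose $k\ge1$ is the first index with $v_k\ge1-\eta$. By (11), $\mu_k>0$, so a fold is active at level $k$. Hence $|v_{k-1}|\ge1-\eta/2-O(\sigma)\ge1-\eta$, a contradiction. This proves $|v_k|<1-\eta$ for all $k$. Two active folds at level $k$ would force $v_k=-1+O(\sigma)$, which is now excluded.

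Finally consider a copy of depth $q$ with $|t_j|\le1/4$. Its floor lies in $[-\frac34,-\frac14]$, up to $O(\sigma)$. If $v_q>0$, the floor is inactive and $\mu_q\ge2w_q-O(\sigma)$. If $v_q\le0$, the bound in (a) follows from $\mu_q\ge0$. The derivative at the root is $\kappa v_0-o+O(\sigma)$, which is less than one in absolute value. So (a) and (b) hold. ∎

### C.2 Proof of Lemma 4

At first we keep the offsets unrounded. Fix $j$, all skeleton coordinates other than $t=t_j$, and all coins outside group $j$. Write $q=q_j$ and $\omega=\kappa N_j4^{-q}=\omega_j(1+O(1/N))$.

Let $\varphi(t)$ be the value of $W$, and let $x(t)$ be the minimizer. By (4), $F$ is jointly strongly convex in $t$ and the copies. So $x(t)$ is unique and $\varphi$ is convex. Lemma 3 applies to every copy at $x(t)$.

Call a copy of group $j$ *taut* if its floor and one fold at every level are active. Call it *loose* otherwise. Let $\mathcal S(t)$ be the set of loose copies.

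**Step 1: the stiffness is not too large.** We build a direction $\dot x$ with $\dot t=1$ that preserves all active constraints. In each copy of group $j$ with an active floor, move $v_q$ with the floor. Propagate the motion toward the root through active folds, stopping at the first level that has none. Keep all other variables fixed.

Then $|\dot v_k|\le2^{k-q}(1+O(\bar p\sigma))$. The root of a loose copy does not move, and the root of a taut copy has speed

$$|\dot v_0|=2^{-q}\big(1+O(\bar p\sigma)\big).\tag{12}$$

Thus $\|\dot x\|^2=O(N_j4^{-q}+U_j^2)$. By (3), (4) and $U_j\le\omega_j/\gamma$,
$$\dot x^T\nabla^2F\,\dot x\le\omega\big(1+O(\bar p\sigma+\sigma/\kappa+\sigma/\gamma)\big)<(1+\varepsilon^2)\omega.$$
So at every interior $t$, the convex function $\varphi$ is touched from above by a $C^2$ function with second derivative below $(1+\varepsilon^2)\omega$. Hence $\varphi$ is differentiable, and $\varphi'$ is $(1+\varepsilon^2)\omega$-Lipschitz.

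**Step 2: the rest point is near zero.** Condition on the offsets. At $t=0$, neither the objective nor the feasible set depends on the signs of group $j$. We may therefore fix the minimizer and its multipliers before drawing these signs.

Stationarity in $v_q$ bounds each floor multiplier by $4^{-q}(2w_q+O(\sigma))$. The derivative of the Lagrangian in $t$ is a subgradient of $\varphi$, so
$$\varphi'(0)=O(\sigma U_j)+4^{-q}\sum_{l=1}^{N_j}\varsigma_l\,m_l,$$
where the numbers $m_l\in[0,4]$ do not depend on the signs. By Hoeffding's inequality, $\big|\sum_l\varsigma_lm_l\big|\le\varepsilon^2\kappa N_j$ except with probability $2\exp(-\varepsilon^4\kappa^2N/32)$. Outside this event, $\varphi'(0)=O(\varepsilon^2\omega)$.

**Step 3: few copies are loose.** Now fix $t$ and the signs, and vary the offset vector $o$ of group $j$. The function $H(o)=-\varphi(t)$ is convex. Its gradient is the vector $\chi(o)\in[-2,2]^{N_j}$ of roots of the group, which is Lipschitz by strong convexity.

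The root of a loose copy can move at unit speed with $t$ fixed and all active constraints preserved. To see this, propagate the motion away from the root through active folds. It either stops at a level with no active fold or ends at an inactive floor. This direction has norm at most two.

Moving the loose roots in this way by a small vector $h$ has no first-order cost. By (4), its total cost is at most $\frac12(\kappa+12\sigma)\|h\|^2\le\kappa\|h\|^2$. Taking $h=y_{\mathcal S}/(2\kappa)$ gives, for all small $y$,
$$H(o+y)\ge H(o)+y^T\chi(o)+\|y_{\mathcal S}\|^2/(4\kappa).$$
For almost every $o$ in the cube, the Jacobian $D\chi$ therefore dominates $1/(2\kappa)$ times the coordinate projection onto $\mathcal S$. Hence $\det(I+2\kappa D\chi)\ge2^{|\mathcal S|}$.

The map $o\mapsto o+2\kappa\chi(o)$ is Lipschitz, and it is injective because $\chi$ is monotone. For an injective Lipschitz map, the integral of the absolute Jacobian determinant equals the volume of the image [19]. The image of $[-\frac12,\frac12]^{N_j}$ lies in a cube of side $1+8\kappa$. Thus
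$$\mathbb E\,2^{|\mathcal S(t)|}\le e^{8\kappa N_j}.$$

Let $\bar s$ be the average of $|\mathcal S(t)|$ over $t\in[-\frac14,\frac14]$. Jensen's inequality gives the same bound for $\mathbb E\,2^{\bar s}$. By Markov's inequality, $\bar s\le\varepsilon^2N_j$ except with probability $\exp(-\varepsilon^2N/2)$.

**Step 4: the stiffness is not too small.** Fix all coins and regard $\chi$ as a function of $t$. The midpoint of $x(t+h)$ and $x(t-h)$ is feasible for the parameter $t$. Strong convexity gives
$$\varphi(t+h)+\varphi(t-h)-2\varphi(t)\ge\tfrac\kappa4\|\chi(t+h)-\chi(t-h)\|^2+\tfrac\sigma4\|x(t+h)-x(t-h)\|^2.$$
By Step 1, $x(t)$ is therefore Lipschitz. For almost every $t$, both $x$ and $\varphi'$ are differentiable, and $\varphi''\ge\kappa\|\chi'\|^2$.

At such a $t$, the slack of each active constraint has a minimum and so has derivative zero. Every taut root then has the speed (12). Consequently
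$$\varphi''(t)\ge\omega\big(1-|\mathcal S(t)|/N_j-O(\bar p\sigma)\big).$$
Together with Steps 1 and 3, this gives $\int_{-1/4}^{1/4}|\varphi''-\omega|\,dt=O(\varepsilon^2\omega)$. Together with Step 2, it proves (5) for all $t$. The failure probability is at most $3\exp(-\varepsilon^4\kappa^2N/32)$.

**Step 5: all skeletons at once.** Suppose each main-chain coordinate and each $t_j$ changes by at most $h\le\frac12$ within $\Xi$. Raising the last variable of every copy by $2h$ keeps the old minimizer feasible. Since $\|\nabla F\|_\infty=O(1/\gamma)$, the value $W$ changes by $O(dh/\gamma)$.

It therefore suffices to apply Steps 1–4 on a net of mesh $\gamma\varepsilon^2\min_j\omega_j/d$. The dimension of the skeleton is polynomial and does not depend on $N$. So the logarithm of the size of the net is at most $\mathrm{poly}\cdot\log N$. For a sufficiently large polynomial $N$, a union bound over the net and over $j$ gives failure probability at most $2^{-|I|}$. Rounding the offsets changes $W$ by $O(\varepsilon^2\min_j\omega_j)$, which preserves (5). ∎

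### C.3 Proof of Lemma 5

Let $x^*$ be a KKT point. Add to $F$ the term $(v_0-v_0^*)^2$ for the root of each main chain, and call the result $F^*$. This function is strongly convex and has the same gradient as $F$ at $x^*$. So $x^*$ is its unique minimizer on the perturbed polytope.

Let $\hat x$ minimize $F^*$ under the additional constraints $Y_i\le2$ and $|t_j|\le1/4$. This problem is feasible: set all chain variables to zero and all $t_j$ to $1/5$. We prove the assertions for $\hat x$. They show that the additional constraints are inactive, so $\hat x=x^*$ by convexity.

**Copies.** Lemma 3 applies directly.

**Hinges.** We have $Y\in[-2,2]^n$, so $|r_j(Y)|\le1/5$. The perturbed hinge reads $t_j\ge\tilde r_j$, with $\tilde r_j=r_j(Y)+O(\sigma)$. Let $\varphi$ be $W$ as a function of $t_j$, with the rest of the skeleton fixed at $\hat x$. Then $t_j$ minimizes $\varphi$ on $[\tilde r_j,\frac14]$. By (5),
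$$t_j=(r_j(Y))_++O(\varepsilon),$$
and in particular $|t_j|\le0.21$.

By the KKT conditions and convexity, the hinge multiplier $\pi_j$ is a subgradient of $\varphi$ at $t_j$. Comparing it with the difference quotients of step $\pm\varepsilon$ in (5) gives
$$\pi_j=\omega_j\big((r_j(Y))_++O(\varepsilon)\big).$$

**Main chains.** Let $p=p_i$. Stationarity in $Y_i$ and Lemma 2(i) give
$$\mu_p=w_p+\partial_iG(Y)/\beta_i+O(\varepsilon/\gamma)+\bar\mu,$$
where $\bar\mu\ge0$ vanishes unless $Y_i=2$. By (3), the error term is at most $\gamma/4$ in absolute value.

If $Y_i>0$, put $y=\min(Y_i,1)$. Lemma 2(ii) gives
$$\mu_p\ge w_p+2y-1+\tfrac34\gamma\ge2w_py.$$
If $Y_i\le0$, the bound in (a) follows from $\mu_p\ge0$. If $Y_i\le-1+\eta$, Lemma 2(ii) would give
$$\mu_p\le w_p-(1-2\eta+\gamma)+\gamma/4<0,$$
which is impossible. So (a) holds.

At the root, the derivative of $F^*$ is $v_0-2v_0^*+O(\sigma)$, and $|v_0^*|\le1+O(\sigma)$. If $|v_0|\ge1-\eta$, its product with $\operatorname{sign}(v_0)$ is at least $-1-\eta-O(\sigma)$. So (b) holds. Lemma 3 applies, and in particular $|Y_i|<1$. ∎

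### C.4 Proof of Theorem 1

Assume (5), and let $x^*$ be an SOSP1 of the perturbed problem. By Lemma 5, no box constraint is active, and no level of any chain has two active folds. Fix a main chain $i$.

Every level of this chain has an active fold. Otherwise we could move its root at unit speed and propagate the motion until the first level without one. This direction preserves all active constraints and has curvature at most $-1+12\sigma<0$.

Now move along the whole chain so that $\dot Y_i=1$. Its root has squared speed $\beta_i(1+O(\bar p\sigma))$. Let $\mathcal J$ be the set of active hinges with $a_{ji}\neq0$. For $j\in\mathcal J$, keep the hinge active by taking $\dot t_j=a_{ji}(1+O(\sigma))$, and move group $j$ as in Step 1 of Appendix C.2, scaled by $\dot t_j$.

The resulting direction $\dot x$ lies in the null space of all active constraints. By Lemma 2(i),
$$\|\dot x\|^2=O\Big(\beta_i+\sum_{j\in\mathcal J}\big(\omega_j/\kappa+U_j^2\big)\Big)=O\Big(\frac{\beta_i}{\kappa\gamma}\Big).$$
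The second-order condition, (3) and (4) give
$$0\le\dot x^T\nabla^2F(x^*)\dot x\le-\beta_i+\sum_{j\in\mathcal J}\omega_ja_{ji}^2+O(\varepsilon\beta_i).$$

For $j\in\mathcal J$, Lemma 5 gives $r_j(Y)=t_j+O(\sigma)\ge-O(\varepsilon)\ge-\gamma$. Hence (2) holds for every $i$, and Lemma 2(iii) applies. The coordinate of an output variable is $Y_i/4$, whose absolute value is at most $1/40$ or at least $9/40$. Comparison with $1/8$ recovers the solution, even after an error of $1/20$.

**Normalization.** In the coordinates of $x$, each unperturbed fold, floor and hinge bounds one coordinate from below by an affine function of the others. On $[-1,1]^d$, this function is at most

- $\frac12$ for a fold;
- $4^{-q_j}/U_j\le1/(\gamma\kappa N)\le\frac12$ for a floor;
- $\frac1{20}+\frac1{40}$ for a hinge.

Thus $[\frac12,1]^d\subseteq\mathcal X$. The claims about $m$, $Q$, $b$ and the rows of $A$ follow from the construction.

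Divide the objective by $Z=\lceil4/\gamma\rceil$. Then $\|Q\|\le1$ and $\|c\|_\infty\le1$. A $(\sigma/Z)$-perturbation of the scaled program corresponds to a $\sigma$-perturbation of the original one, with the same SOSPs. By (3), $Z/\sigma\le\mathrm{poly}\cdot\log N$, while $d\ge N$. Taking $N$ to be a sufficiently large polynomial ensures $d^{-a}\le\sigma/Z$ and $d\ge|I|$. All data have polynomial length and are computed in polynomial time. ∎

### C.5 Proof of Corollary 1

Given an instance of LocalOpt, apply Theorem 1 with $a=1/2$, and sample the noise independently. Except with probability $O(d^2e^{-\sqrt d/4})$, each noise variable deviates from its mean by at most $d^{-7/4}$. For large $d$, the noise is then a $d^{-1/2}$-perturbation. This remains true if some of the data are left unperturbed.

Run the assumed algorithm on the perturbed program and read its output coordinates. With inverse-polynomial probability they give a solution of the instance. Solutions can be checked in polynomial time, so repetition yields an algorithm with expected polynomial running time. Since LocalOpt is PLS-complete, the claim follows. ∎
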